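# Learning Approximations to $K$-Recursive Sets: Trees, Generic Sets and Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan and Zeugmann (2002) showed that the time-bounded approximations to any recursively enumerable set form an $EX$-learnable class. They asked what happens for sets recursive in the halting problem $K$.

We replace the enumeration of a set $A$ by a recursive tree on which all guesses for initial segments of $A$ must lie. Let $A$ be $K$-recursive but not recursive. Some tree makes the classes of all approximations on it $EX$-learnable, for every complexity measure, if and only if *no 1-generic set computes $A$*. The proof combines a zero-one law with a theorem of Chong and Downey. If a tree fails, then for every interpolating measure some approximation on it yields a class containing a copy of all recursive sets.

With reliable learning in place of $EX$-learning, such a tree exists if and only if $A$ is a branch of a recursive tree having no infinite r.e. set of extendible nodes.

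For a single, freely chosen approximation we obtain bounds but no characterization. Every nonzero $K$-recursive degree that is $K$-trivial or lies below no 1-generic degree contains a set with a $\{0,1\}$-valued approximation whose class is $EX$-learnable for all measures. On the other hand, there is a nonzero $K$-recursive degree in which this is impossible even for $BC$-learning.

## 1 Introduction

Most classes used to separate criteria of inductive inference consist of functions that describe themselves. The approximations to the halting problem introduced by Blum and Blum [1] are an exception. Each of them reports which programs halt within some monotone time bound. The learner is told neither the bound nor a program, and it succeeds nevertheless.

Stephan and Zeugmann [14] proved that this class cannot be learned by enumeration. They also defined a corresponding class $\mathcal U(A)$ for every recursively enumerable (r.e.) set $A$ and showed it to be $EX$-learnable. It is reliably learnable if $A$ is half of a recursively inseparable pair, or simple but not hypersimple. It is not reliably learnable if $A$ is hypersimple and not high. Their paper closes by proposing to extend these investigations to all $K$-recursive sets. By the Limit Lemma, these are exactly the sets having a convergent recursive approximation.

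The learner in [14] profits from the undecidability of $A$. Every recursive approximation makes mistakes, and each discovered mistake reveals a bound on the time that was spent. This leads to two questions.

(1) Which non-recursive sets can be exploited by a learner in this way?

(2) For which of them can the learner be made reliable?

An enumeration provides guesses, and it also rejects certain guesses forever. For a $K$-recursive set we model the second ingredient by a recursive tree having the set as a branch. An approximation guesses initial segments lying on this tree (cf. Definition 3). The positive results in [14] hold for all enumerations and all complexity measures. Accordingly, we ask for learnability under all approximations on the tree and all measures.

In this setting we answer both questions. Each tree either guarantees $EX$-learnability or admits a class that is as hard to learn as the class of all recursive sets (cf. Theorem 3). A non-recursive $K$-recursive set lies on a tree of the first kind iff it is recursive in no 1-generic set (cf. Theorem 5). Thus the answer to (1) depends only on the Turing degree. The answer to (2) is given by an immunity property of trees and is not a property of the degree (cf. Theorem 7 and Corollary 8). Both sufficient conditions for reliability in [14] are instances of this immunity property.

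We then let the approximation be chosen freely. The positive result carries over to $\{0,1\}$-valued approximations of a suitable set of the same degree, and it extends to the $K$-trivial degrees (cf. Theorem 9). Still, there is a nonzero degree in which no choice of a function and an approximation works (cf. Theorem 10). We do not determine the exact boundary for this variant.

The link between trees and generic sets is due to Chong and Downey [5,6], who found it while studying minimal degrees. We include a proof in the form needed here (cf. Theorem 4). Within learning theory, the closest result is that of Slaman and Solovay [13]: an oracle is useless for $EX$-learning iff it is recursive or has the degree of a $K$-recursive 1-generic set. Our learners have no oracle, and the boundary is a different one. Learning from bounds on the running time goes back to [1]; for a recent treatment see Papazov and Flammarion [11].

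## 2 Preliminaries

For recursion theory we refer to Rogers [12] and Nies [10]. $\mathcal R$ and $\mathcal R_{0,1}$ denote the classes of all recursive and all $\{0,1\}$-valued recursive functions. Sets are identified with their characteristic functions, and strings with their code numbers. We write $f[n]$ for $f(0)\cdots f(n-1)$ and $\preceq$ for the prefix relation. A sequence of strings *converges* to $A$ if every prefix of $A$ is a prefix of almost all its members.

A *tree* is a prefix-closed set of binary strings, and branches are always infinite. A string is *extendible* in $T$ if it is a prefix of a branch of $T$. By König's Lemma, the strings that are not extendible in a recursive tree form an r.e. set.

A set $G$ is *1-generic* if, for every r.e. set $W$ of binary strings, some prefix of $G$ belongs to $W$ or has no extension in $W$. For an oracle machine $\Gamma$ and a string $\gamma$, the computation $\Gamma^\gamma(x)$ is limited to $|\gamma|$ steps and to queries below $|\gamma|$.

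A *complexity measure* [2], or *measure*, consists of a Gödel numbering $\varphi$ and partial recursive functions $\Phi_i$ such that $dom(\Phi_i)=dom(\varphi_i)$ and "$\Phi_i(x)\le y$" is uniformly decidable. A *clock* is a total and monotone $\Phi_i$. Following [14], a measure is *interpolating* if overwriting an initial segment of any $\Phi_i$ by arbitrary values gives another $\Phi_e$. The work space of Turing machines is an example.

LEMMA 1 ([14, Lemma 1]). *Let $\psi_0,\psi_1,\ldots$ be uniformly partial recursive, and let "$\psi_c(x)\!\downarrow\,\le y$" be decidable. Then there is a measure in which every $\psi_c$ is one of the $\Phi_i$.*

DEFINITION 1 ([1,3,8]). A machine $M$ *$EX$-learns* $f$ if the sequence $M(f[n])$ converges to a program for $f$. It *$BC$-learns* $f$ if almost all $M(f[n])$ are programs for $f$. A total machine is *reliable* if it $EX$-learns every $f\in\mathcal R$ on which it converges.

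$EX$, $BC$ and $\mathcal REX$ are the families of classes learned by a single $EX$-learner, $BC$-learner and reliable learner, respectively. $NUM$ consists of the subclasses of uniformly recursive families of total functions.

We use two classical facts (cf. [3,14]). First, $\mathcal R_{0,1}\notin BC$. Second, a class is in $BC$ iff there is a partial recursive *predictor* $M$ such that every $f$ in the class satisfies $M(f[n])\!\downarrow\,=f(n)$ for almost all $n$.

## 3 Approximating $K$-Recursive Sets

We start with the direct generalization of the classes studied in [1,14].

DEFINITION 2. An *approximation* to a total function $F$ is a recursive function $b$ with $\lim_s b(x,s)=F(x)$ for all $x$. We put $b_t(x)=b(x,t(x))$ and
$$\mathcal U(b)=\{b_t\mid t\text{ is a clock}\}.$$

The class $\mathcal U(b)$ depends on the measure. If $b(x,s)$ says whether $x$ is among the elements $a_0,\ldots,a_s$ of a one-one enumeration of $A$, then $\mathcal U(b)$ is the class $\mathcal U(A)$ of [14].

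DEFINITION 3. Let $A$ be a branch of the recursive tree $T$. An *approximation to $A$ on $T$* is a recursive sequence $\sigma=(\sigma_s)$ of nodes of $T$ that satisfies $|\sigma_s|=s$ and converges to $A$. We put $\mathcal U(\sigma)=\mathcal U(b)$, where
$$b(n,s)=\sigma_{\max\{n,s\}}[n].$$

Thus a member of $\mathcal U(\sigma)$ reports at argument $n$ the current guess for $A[n]$.

An r.e. set $A$ has an *enumeration tree*. It consists of all $\eta$ such that $\eta(a_r)=1$ whenever $r\le|\eta|$ and $a_r<|\eta|$. The enumeration itself gives an approximation on this tree.

Approximations on a tree always exist. More generally, for $K$-recursive $A$ we have:

$(*)$ *If an r.e. set $X\subseteq T$ contains all prefixes of $A$, then some approximation to $A$ on $T$ consists of members of $X$.*

To see this, write $A=\lim_r A_r$ with uniformly recursive sets $A_r$. Given $s$, search for an $r\ge s$ with $A_r[s]\in X$, and take this string.

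All our learners come from the next lemma, a form of the a posteriori inference of Blum and Blum [1].

LEMMA 2. *Let $b$ be an approximation and $D$ an oracle machine. Assume that $D^{b_t}(x)\!\downarrow\,\ge t(x)$ for all monotone $t\in\mathcal R$ and all $x$. Then $\mathcal U(b)\in EX$ for every measure. If in addition $D^f$ is total for all $f\in\mathcal R$, then $\mathcal U(b)\in\mathcal REX$ for every measure.*

*Proof.* Choose a one-one $\kappa\in\mathcal R$ with $\varphi_{\kappa(i)}(x)=b(x,\Phi_i(x))$. On input $f[n]$, the learner considers all $x<n$ for which $D^{f[n]}(x)$ is defined. It *rejects* $i$ if, for one of these $x$, the decidable condition
$$\Phi_i(x)\le D^{f[n]}(x)\quad\text{and}\quad b(x,\Phi_i(x))=f(x)$$
fails. It outputs $\kappa(i)$ for the least unrejected $i\le n$, and $\kappa(n+1)$ if there is none.

A rejection is permanent. Hence the learner converges iff some index is never rejected, and then it converges to $\kappa(i)$ for the least such $i$. If $D^f$ is total, this $i$ satisfies $\varphi_{\kappa(i)}=f$. Finally, if $f=b_t$ for a clock $t=\Phi_j$, then $j$ is never rejected. Both assertions follow. ∎

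## 4 $EX$-Learnability and Generic Sets

The following notion is the tree form of the $\Sigma_1$-dense sets of strings of Chong and Downey [5,6].

DEFINITION 4. A recursive tree $T$ is *tight around* its branch $A$ if every r.e. set containing all prefixes of $A$ also contains a string that is not extendible in $T$.

For example, the enumeration tree of a non-recursive r.e. set $A$ is tight around $A$. Its extendible nodes have zeros only outside $A$, so a counterexample to tightness would enumerate $\overline A$.

Let $u_0,u_1\in\mathcal R$ differ at infinitely many arguments, and put $u^h(n)=u_{h(n)}(n)$. We call $\{u^h\mid h\in\mathcal R_{0,1}\}$ a *copy of $\mathcal R_{0,1}$*. Every $g\in\mathcal R_{0,1}$ can be written onto the arguments where $u_0$ and $u_1$ differ, and both data and programs translate effectively. Therefore a learner for a copy yields a learner for $\mathcal R_{0,1}$. In particular, no copy is in $BC$.

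Now we can state the zero-one law.

THEOREM 3. *Let $A$ be a non-recursive, $K$-recursive branch of the recursive tree $T$.*

(a) *If $T$ is tight around $A$, then $\mathcal U(\sigma)\in EX$ for every approximation $\sigma$ to $A$ on $T$ and every measure.*

(b) *Otherwise, for every interpolating measure there is an approximation $\sigma$ to $A$ on $T$ such that $\mathcal U(\sigma)$ contains a copy of $\mathcal R_{0,1}$.*

*Proof.* For (a), let $D^f(x)$ search for numbers $s\ge n\ge x$ such that $f(n)$ has no extension of length $s$ in $T$, and let it output $s$.

Let $f=b_t$ with $t\in\mathcal R$ monotone. The strings $f(n)$ converge to $A$. Thus the prefixes of the $f(n)$ with $n\ge x$ form an r.e. set containing all prefixes of $A$. By tightness, one of these $f(n)$ is not extendible, so the search terminates.

For the numbers found, $t(n)\ge s$ is impossible, since $\sigma_{t(n)}[s]$ would then extend $f(n)$ in $T$. Hence $t(x)\le t(n)<s$, and Lemma 2 applies.

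For (b), use $(*)$ to obtain an approximation $(\alpha_n)$ consisting of extendible nodes. Put
$$u_0(n)=\alpha_n,\qquad u_1(n)=\alpha_{n+1}[n].$$
Both sequences consist of extendible nodes and converge to $A$. They differ infinitely often, because otherwise $A$ would be recursive.

We consider two kinds of *tasks* of *level* $n$.

- For $a\in\{0,1\}$, there is a display task $(n,a)$ with node $u_a(n)$.
- For every $c\le n$ such that $\varphi_c(c),\ldots,\varphi_c(n)$ are defined and in $\{0,1\}$, there is a clock task $\langle c,n\rangle$ with node $u_{\varphi_c(n)}(n)$.

List the tasks as follows. In step $k$, list the two display tasks of level $k$. Then list, by increasing level, all new clock tasks of level at most $k$ whose computations each halt within $k$ steps. Let $n_r$ and $\eta_r$ be the level and the node of the $r$-th task. Each level has only finitely many tasks, so the $\eta_r$ converge to $A$.

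Using the recursion theorem, we define $i\in\mathcal R$ together with numbers $s_r$. Let $s_0=0$ and
$$s_{r+1}=\begin{cases}\max\{s_r,n_r\}+1,&\text{if task } r\text{ is a display task;}\\ \Phi_{i(c)}(n),&\text{if task } r\text{ is }\langle c,n\rangle.\end{cases}$$
On input $n$, program $i(c)$ waits until $\langle c,n\rangle$ is listed, say as task $r$, and computes $s_r$. It diverges if $\Phi_{i(c)}(n)\le\max\{s_r,n\}$ and outputs $0$ otherwise. The same device is used in the proof of [14, Theorem 2].

Claim 1. *All $s_r$ are defined, and $s_{r+1}>\max\{s_r,n_r\}$.*

Assume that $s_r$ is defined and that task $r$ is $\langle c,n\rangle$. If the tested inequality held, then $\Phi_{i(c)}(n)$ would be defined and $\varphi_{i(c)}(n)$ undefined. So the inequality fails and the program halts. Display tasks are immediate, and Claim 1 follows by induction.

Let $\sigma_0$ be the empty string. For $s_r<s\le s_{r+1}$, let $\sigma_s$ be the lexicographically least node of $T$ of length $s$ that is comparable with $\eta_r$. Such a node exists because $\eta_r$ is extendible. Then $\sigma$ is an approximation to $A$ on $T$, and $b(n_r,s_{r+1})=\eta_r$. We say that task $r$ *ends* at $s_{r+1}$.

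Claim 2. *$u^h\in\mathcal U(\sigma)$ for every $h\in\mathcal R_{0,1}$.*

Let $h=\varphi_c$. For $n<c$, let $t(n)$ be the end of the display task $(n,h(n))$. For $n\ge c$, let $t(n)=\Phi_{i(c)}(n)$, which is the end of $\langle c,n\rangle$. By the order of the list, $t$ is increasing. Since the measure is interpolating, $t$ is a clock. Finally, $b_t=u^h$. This proves Claim 2 and the theorem. ∎

Some assumption on the measure is necessary in (b). Suppose that $\Phi_i(x)\ge i$ whenever it is defined, and let $f=b_{\Phi_i}$. A learner can find in the limit the least $n$ with $f(n)\ne A[n]$ and the stage at which $\sigma_s[n]$ settles. This stage bounds $i$, and a bound on a program suffices for $EX$-learning [7]. This is the argument of [14, Theorem 12].

It remains to see which sets lie on tight trees.

THEOREM 4 (Chong and Downey [5,6]). *Some recursive tree is tight around $A$ iff no 1-generic set computes $A$.*

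*Proof.* First let $A=\Gamma^G$ for a 1-generic $G$, and let $A$ be a branch of the recursive tree $T$. Write $\Gamma^\gamma$ for the longest initial segment, of length at most $|\gamma|$, computed from $\gamma$. The $\gamma$ for which $\Gamma^\gamma$ is not extendible form an r.e. set containing no prefix of $G$. Hence some $\beta\preceq G$ has no extension in this set. The prefixes of the strings $\Gamma^\gamma$ with $\gamma\succeq\beta$ show that $T$ is not tight around $A$.

Conversely, assume that no tree is tight around $A$. Let $Y$ be an r.e. set of strings containing no prefix of $A$. Consider the tree of all $\eta$ none of whose prefixes enters $Y$ within $|\eta|$ steps. Its extendible nodes lie outside $Y$. Therefore:

$(**)$ *Some r.e. set disjoint from $Y$ contains all prefixes of $A$.*

Let $X_0,X_1,\ldots$ list the r.e. sets of binary strings, and let $W_0,W_1,\ldots$ list the r.e. subsets of $\mathbb N^*$. A sequence *meets* $W_e$ if it has a prefix in $W_e$.

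We read each natural number as an instruction acting on an output string and on a list. Both are initially empty, and the entries of the list are numbered from $0$. The instructions are:

- *impose*$(j)$: Append an index of $X_j$ to the list.
- *write*$(a,s)$: Append the bit $a$ to the output, provided that the resulting string enters every set named in the list within $s$ steps.
- *release*$(e,s)$: Replace entry $e$ by a mark and delete all later entries. This is done only if entry $e$ exists and is not a mark, and a prefix of the previously read sequence enters $W_e$ within $s$ steps.

Let $out(p)$ be the output after reading $p$. We choose sequences $p_0\preceq p_1\preceq\cdots$, with $p_0$ empty, such that:

(i) $out(p_e)$ is a prefix of $A$ of length at least $e$.

(ii) After $p_e$ the list has exactly $e$ entries, and every set named in it contains all prefixes of $A$.

(iii) For each $j<e$, either entry $j$ is a mark, and thus $p_e$ meets $W_j$, or no extension of $p_e$ meets $W_j$.

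By (iii), no extension of $p_e$ changes the first $e$ entries. Let
$$Y=\{out(q)\mid q\succeq p_e\text{ and }q\text{ meets }W_e\}.$$

Case 1. $Y$ contains a prefix of $A$.

Take a shortest $q\succeq p_e$ witnessing this. No $q'$ with $p_e\preceq q'\prec q$ meets $W_e$. So after $q$, entry $e$ is absent or is not a mark. Append any *impose* instruction and then *release*$(e,s)$ with $s$ large. The list now consists of the old $e$ entries and a mark.

Case 2. $Y$ contains no prefix of $A$.

Take $X_j$ as in $(**)$ and append *impose*$(j)$ to $p_e$. Suppose that some extension of the resulting sequence meets $W_e$, and let $q$ be a shortest one. Then $X_j$ stays in the list until $q$ has been read. Hence $out(q)\in X_j\cap Y$, a contradiction.

In either case, we obtain $p_{e+1}$ by appending *write*$(a,s)$ for the next bit $a$ of $A$ and a large $s$.

The union $n_0n_1\cdots$ of the $p_e$ computes $A$. Put $G=0^{n_0}10^{n_1}1\cdots$. Given an r.e. set $W$ of binary strings, apply (iii) to the r.e. set of sequences whose binary code has a prefix in $W$. Every binary string becomes a code when $1$ is appended. It follows that some prefix of $G$ is in $W$ or has no extension in $W$. Thus $G$ is 1-generic. ∎

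Together, Theorems 3 and 4 answer our first question.

THEOREM 5. *For every non-recursive, $K$-recursive set $A$ the following are equivalent.*

(a) *$A$ is a branch of a recursive tree $T$ such that $\mathcal U(\sigma)\in EX$ for every approximation $\sigma$ to $A$ on $T$ and every measure.*

(b) *$A$ is a branch of a recursive tree $T$ such that, for some interpolating measure, $\mathcal U(\sigma)\in BC$ for every approximation $\sigma$ to $A$ on $T$.*

(c) *No 1-generic set computes $A$.*

*Proof.* Clearly (a) implies (b). By Theorem 3(b), a tree as in (b) is tight around $A$, so Theorem 4 gives (c). Finally, (c) gives a tight tree by Theorem 4, and Theorem 3(a) yields (a). ∎

Consequently, (a) passes from $A$ to every $K$-recursive set that computes $A$. In particular, it holds for every $K$-recursive set computing a non-recursive r.e. set. It also holds for some sets of minimal degree below $K$ [5], and it fails for others [6]. Since no 1-generic degree is minimal, the latter sets are useful as oracles by [13], although their approximations cannot be made learnable by any tree.

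## 5 Reliable Learnability

For the negative results of this section we construct an approximation that exploits every available mind change. The conclusion resembles the locking sequence lemma of [1]. Here, however, the learner is locked on sequences that need not belong to the class.

LEMMA 6. *Let $A$ be a $K$-recursive branch of the recursive tree $T$. There are an approximation $\sigma$ to $A$ on $T$ and a measure with the following property. For every total machine $M$ that $EX$-learns $\mathcal U(\sigma)$, there is a finite sequence $\tau$, say of length $x$, such that*
$$M(\tau\,\eta_x\cdots\eta_y)=M(\tau)$$
*whenever $y\ge x$ and each $\eta_n$ is an extendible node of length $n$ extending $A[x]$.*

Here each $\eta_n$ counts as one entry of the input sequence.

*Proof.* Fix an approximation $(\alpha_s)$ to $A$ on $T$, and let $M_0,M_1,\ldots$ list all partial recursive machines. We define $\sigma$ and partial functions $\psi_c$ in rounds, starting with $\sigma_0$ empty. Round $r$ attends to an index $c\le r$, chosen recursively so that every index is attended to infinitely often.

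Suppose that $\sigma_0,\ldots,\sigma_s$ are defined when the round begins. If $c$ is attended to for the first time, put $\sigma_{s+1}=\alpha_{s+1}$ and $\psi_c(n)=s+1$ for all $n<c$.

Otherwise, $\psi_c$ is defined exactly below some $x\ge c$. Let $\tau_c$ be the sequence of the values $b(n,\psi_c(n))$ for $n<x$. Check whether there are a number $y$ with $x\le y\le s$ and strings $\eta_x,\ldots,\eta_y$ such that:

(A) Each $\eta_n$ has length $n$, extends $\alpha_s[x]$, and has an extension of length $2s+1$ in $T$.

(B) $M_c(\tau_c)$ and $M_c(\tau_c\eta_x\cdots\eta_y)$ halt within $s$ steps and differ.

If there are none, put $\sigma_{s+1}=\alpha_{s+1}$. Otherwise, the round is *successful*. For $x\le n\le y$ put $\psi_c(n)=s+1+n-x$, and let $\sigma_{\psi_c(n)}$ be the least node of $T$ of length $\psi_c(n)$ extending $\eta_n$.

For each $m$, only finitely many successful rounds have $x<m$. Indeed, such a round has $c<m$ and enlarges the domain of $\psi_c$. Hence $\sigma$ converges to $A$.

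Each $\psi_c$ is monotone, and all values assigned in round $r$ exceed $r$. Thus Lemma 1 provides a measure containing all $\psi_c$.

Let $M=M_c$ be total and $EX$-learn $\mathcal U(\sigma)$. If $c$ had infinitely many successful rounds, then $\psi_c$ would be a clock and $M$ would diverge on $b_{\psi_c}$. So $\tau_c$ reaches a final value $\tau$. A counterexample to the asserted equation would satisfy (A) and (B) for all large $s$. It would cause another successful round, which is impossible. ∎

Call a recursive tree *immune* if it is infinite but has no infinite r.e. set of extendible nodes. Such trees have been studied by Cenzer, Kihara, Weber and Wu [4]. For a string $\rho$, let $T_\rho$ be the tree of all nodes of $T$ comparable with $\rho$.

THEOREM 7. *Let $A$ be a non-recursive, $K$-recursive branch of the recursive tree $T$. The following are equivalent.*

(a) *$\mathcal U(\sigma)\in\mathcal REX$ for every approximation $\sigma$ to $A$ on $T$ and every measure.*

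(b) *$T_\rho$ is immune for some prefix $\rho$ of $A$.*

*In particular, $A$ lies on a tree satisfying (a) iff it lies on an immune tree. Whether or not these conditions hold, some approximation $\sigma$ to $A$ on $T$ satisfies $\mathcal U(\sigma)\notin NUM$ for some measure.*

*Proof.* Assume (b). Given $\sigma$, fix $s_0$ such that $\rho\preceq\sigma_s$ for all $s\ge s_0$. Let $D^f(x)$ search for $n\ge x$ and $s\ge\max\{n,s_0\}$ such that $f(n)$ is not a binary string of length $n$ having an extension of length $s$ in $T_\rho$. Its output is $s$.

The search terminates for every $f\in\mathcal R$. Otherwise $\{f(n)\mid n\ge x\}$ would be an infinite r.e. set of extendible nodes of $T_\rho$. If $f=b_t$ with $t$ monotone, then $t(x)\le t(n)<s$ as in Theorem 3(a). Lemma 2 gives (a).

Now assume (a), and take $\sigma$ and the measure from Lemma 6. Let $M$ be a reliable learner for $\mathcal U(\sigma)$, let $\tau$ and $x$ be given by that lemma, and put $\rho=A[x]$.

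Suppose that $T_\rho$ is not immune. By truncating the members of an infinite r.e. set of extendible nodes, we obtain a recursive sequence $\eta_x,\eta_{x+1},\ldots$ of extendible nodes with $|\eta_n|=n$ and $\rho\preceq\eta_n$. Since $A$ is not recursive, some $\eta_n$ differs from $A[n]$. Replacing this one entry by $A[n]$ gives a second such sequence.

After prefixing both sequences with $\tau$, we have two different recursive functions on which $M$ converges to $M(\tau)$. This contradicts reliability, and (b) follows.

For the last assertion, use the same $\sigma$ and measure. A class in $NUM$ is learned by enumeration. This learner converges on a total function, recursive or not, only to a program for that function. By Lemma 6 it would converge on the non-recursive sequence $\tau\,A[x]\,A[x+1]\cdots$. Hence $\mathcal U(\sigma)\notin NUM$. ∎

The next corollary locates the kinds of sets considered in [14] and adds the random ones.

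COROLLARY 8. *Let $A$ be $K$-recursive. In each of the following cases, $A$ lies on a tree satisfying Theorem 7(a).*

(a) *$A$ separates a recursively inseparable pair of r.e. sets.*

(b) *$A$ is simple but not hypersimple.*

(c) *$A$ is Martin-Löf random.*

*A hypersimple set satisfies Theorem 5(a) but lies on no tree satisfying Theorem 7(a).*

*Proof.* For (a), take the tree of all $\eta$ consistent with the first $|\eta|$ steps of the enumeration of the pair. Given an infinite r.e. set of extendible nodes, map $x$ to $\eta(x)$ for the first enumerated $\eta$ with $|\eta|>x$. This would be a recursive separation.

For (b), there is a $g\in\mathcal R$ such that every interval $[x,g(x)]$ meets $\overline A$. Restrict the enumeration tree to those $\eta$ having a zero in each such interval with $g(x)<|\eta|$. The zeros of an infinite r.e. set of extendible nodes would form an infinite r.e. subset of $\overline A$.

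For (c), let $H$ be prefix-free Kolmogorov complexity, and choose $d$ with $H(A[n])\ge n-d$ for all $n$ (cf. [10]). Take the tree of all $\eta$ for which no prefix $\rho$ is found within $|\eta|$ steps to satisfy $H(\rho)<|\rho|-d$. In an infinite r.e. set, the first enumerated string of length at least $n$ has complexity $O(\log n)$. For large $n$ it is therefore not extendible.

Finally, let $A$ be hypersimple. Its enumeration tree is tight, which gives Theorem 5(a). Suppose that $A$ lies on an immune tree. This tree has no branch of the form $\rho1^\infty$. So for each $x$ we can compute a $k$ such that no string $\rho1^k$ with $|\rho|=x$ is on the tree. Then $[x,x+k]$ meets $\overline A$, contradicting hypersimplicity. ∎

Every nonzero r.e. degree contains a hypersimple set and half of a recursively inseparable pair. Hence reliability, unlike the property in Theorem 5, is not determined by the degree.

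## 6 Freely Chosen Approximations

We return to Definition 2 and ask only for one good approximation. The positive result can then be obtained with one bit per argument, as in [1,14]. Moreover, it reaches some degrees excluded by Theorem 5.

Recall that $A$ is *$K$-trivial* if $H(A[n])\le H(n)+O(1)$. Let $H_s$ be the usual approximation to $H$ from above, and put
$$cost(x,s)=\sum_{x<w\le s}2^{-H_s(w)}.$$
This function is non-increasing in $x$ and non-decreasing in $s$. Nies [9] proved that every $K$-trivial set is the limit of uniformly recursive sets $A_s$ with
$$\sum_s cost(x_s,s)<\infty. \tag{1}$$
Here $x_s$ is the least $x<s$ with $A_{s-1}(x)\ne A_s(x)$. Stages without such an $x$ are omitted.

THEOREM 9. *Let $A$ be non-recursive and $K$-recursive. Assume that no 1-generic set computes $A$, or that $A$ is $K$-trivial. Then some set $B\equiv_T A$ has a $\{0,1\}$-valued approximation $b$ such that $\mathcal U(b)\in EX$ for every measure.*

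*Proof.* In the first case, let $(\alpha_s)$ be an approximation on a tree $T$ that is tight around $A$. In the second case, let $\alpha_s=A_s[s]$ with $A_s$ as in (1). Put
$$B=\{\langle\eta,k\rangle\mid\eta\preceq A,\ k\in\mathbb N\}.$$
For $m=\langle\eta,k\rangle$, let $b(m,s)=1$ if $\eta\preceq\alpha_{\max\{m,s\}}$, and let $b(m,s)=0$ otherwise. Then $B\equiv_TA$, and $b$ approximates $B$.

Let $f=b_t$ with $t\in\mathcal R$ monotone, and put $t'(m)=\max\{m,t(m)\}$. We say that $m=\langle\eta,k\rangle$ *shows* $\eta$ if $f(m)=1$. In this case $\eta\preceq\alpha_{t'(m)}$. For every $x$, the strings shown at arguments $m\ge x$ form an r.e. set containing all prefixes of $A$. We construct a machine $D$ as required by Lemma 2.

Case 1. No 1-generic set computes $A$.

By tightness, some $m\ge x$ shows a string $\eta$ that has no extension in $T$ of some length $s\ge|\eta|$. Let $D^f(x)$ search for such $m$ and $s$, and output $s$. Then $t(x)\le t'(m)<s$.

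Case 2. $A$ is $K$-trivial.

Let $L$ be an integer exceeding the sum in (1). Using $f$, search for arguments
$$x\le m_1<m_1'<m_2<m_2'<\cdots$$
such that $m_j$ and $m_j'$ show incomparable strings. Each search succeeds. Otherwise the strings shown beyond some argument would form an r.e. chain containing all prefixes of $A$, and $A$ would be recursive.

Let $y_j$ be the first place at which the $j$-th pair of strings differs. There is a stage $s_j$ with $t'(m_j)<s_j\le t'(m_j')$ and $x_{s_j}\le y_j$. These stages are distinct and exceed $t(x)$. Hence
$$\sum_j cost(y_j,t(x))\le\sum_j cost(x_{s_j},s_j)<L.$$
Let $D^f(x)$ be the least $s$ with $\sum_{j\le s}cost(y_j,s)\ge L$. If this $s$ exists, it exceeds $t(x)$.

It remains to prove existence. The sequence $(y_j)$ is recursive, and so is $w_k=1+\max\{y_j\mid j\le2^k\}$. Thus $H(w_k)\le2\log_2k+d$ for some $d$ and all $k\ge1$. It follows that
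$$\lim_s\sum_{j\le2^k}cost(y_j,s)\ge2^{k-H(w_k)}\ge 2^{k-d}/k^2,$$
which exceeds $L$ for large $k$. ∎

There are $K$-trivial 1-generic sets. Indeed, some non-recursive r.e. set is $K$-trivial, every non-recursive r.e. set computes a 1-generic set, and $K$-triviality is closed downward (cf. [10]). For such a set no tree is tight, yet a suitable approximation reveals the time through the accumulated cost of many changes.

One might therefore hope that a suitable approximation exists in every degree. Our last theorem rules this out, even for functions with unbounded range.

THEOREM 10. *There is a non-recursive, $K$-recursive set $G$ with the following property. For every non-recursive function $F\le_TG$ and every approximation $b$ to $F$, there is a measure for which $\mathcal U(b)\notin BC$.*

*Proof.* We use a finite injury construction. Let $(\Gamma_c,b_c,M_c)$ list all triples consisting of an oracle machine, a partial recursive function of two arguments, and a predictor. Let $r_c(s)$ be the largest $r\le s$, if there is one, such that $b_c(y,r')$ halts within $s$ steps for all $y,r'\le r$. If $b_c$ is total, then $r_c$ is eventually defined, monotone and unbounded.

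For each $c$ we maintain a counter $j_c$ and a finite monotone function $\psi_c$ defined exactly below $x_c$. Initially $j_c=x_c=0$. Let $\tau_c$ be the sequence of the values $b_c(n,\psi_c(n))$ for $n<x_c$.

Requirement $N_e$ has priority number $2e$ and ensures $G\ne\varphi_e$. Requirement $R_{c,j}$ has priority number $2\langle c,j\rangle+1$ and tries to cause one more error of $M_c$. It is *active* while $j_c=j$. Smaller numbers have higher priority.

The requirement with number $p$ has a restraint $\ell_p$, initially $p$. The current guess for $G$ is initially $0^\infty$. Let $\beta_p$ be its prefix of length $\ell_p$. When this requirement *moves to* a string $\gamma\succeq\beta_p$, the current guess becomes $\gamma0^\infty$. Moreover, for every $q>p$ we replace $\ell_q$ by $\max\{\ell_q,|\gamma|\}$, discard any plan of requirement $q$, and declare it unsatisfied if it is an $N$-requirement. The restraints remain monotone in $p$.

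A *plan* for the active requirement $R_{c,j}$ with number $p$ is a nonempty list $\gamma_x,\ldots,\gamma_y$ of extensions of $\beta_p$, where $x=x_c$, such that all $v_n=\Gamma_c^{\gamma_n}(n)$ are defined and
$$M_c(\tau_cv_x\cdots v_{y-1})\!\downarrow\,\ne v_y.$$

Initially all $N_e$ are unsatisfied. At stage $s$, the requirement of highest priority that can perform one of the following actions does so.

(A) $N_e$ is unsatisfied and $\varphi_e(\ell_{2e})$ halts within $s$ steps. It moves to $\beta_{2e}a$ for a bit $a\ne\varphi_e(\ell_{2e})$ and becomes satisfied.

(B) $R_{c,j}$ is active, has no plan, and finds one by searching for $s$ steps. It adopts the plan and moves to its first string.

(C) $R_{c,j}$ is active and has a plan, and $n=x_c$ satisfies $n\le r_c(s)$ and $b_c(n,r_c(s))=v_n$. It sets $\psi_c(n)=r_c(s)$, thereby increasing $x_c$. If $n<y$, it moves to $\gamma_{n+1}$. If $n=y$, it increases $j_c$ by one.

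Claim 1. *Every requirement acts finitely often, and the guesses converge to a non-recursive set $G$.*

Once all requirements of higher priority have stopped acting, an $N$-requirement acts at most once, and an $R$-requirement works through at most one plan. So the first assertion follows by induction. A move by requirement $p$ changes nothing below $p$, which gives convergence. If $\varphi_e$ is total, then $N_e$ is eventually satisfied forever, and its disagreement is protected by the restraints. This proves Claim 1.

Now let $F=\Gamma^G$ be total and non-recursive, and let $b$ approximate $F$. Fix indices for $\Gamma$ and $b$. By Lemma 1, there is a measure containing the following two families.

The first family consists of the final functions $\psi_c$ for all triples having these two indices. The predicate "$\psi_c(n)\!\downarrow\,\le r$" is decidable, since no such value is assigned once $r_c(s)>r$.

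The second family has a member $\chi_{\pi,\beta}$ for each finite monotone sequence $\pi$ and each binary string $\beta$. This function extends $\pi$. Its value at each further argument $y$ is the least $r$, not smaller than any earlier value, such that
$$b(y,r)=\Gamma^\gamma(y)\quad\text{for some }\gamma\succeq\beta\text{ with }|\gamma|\le r.$$
If no such $r$ exists, the function is undefined from $y$ on. The predicate required by Lemma 1 is decided by bounded search.

Claim 2. *For this measure, no predictor succeeds on all of $\mathcal U(b)$.*

Let $M_c$ be any predictor, where the triple $c$ has the fixed indices for $\Gamma$ and $b$. If $j_c$ grows without bound, then $\psi_c$ is a clock. Every completed plan gives a new error of $M_c$ on $b_{\psi_c}$, and we are done.

Otherwise, some $R_{c,j}$ with number $p$ is active forever. Consider a stage after which neither it nor any requirement of higher priority acts. From then on $\beta=\beta_p$ is a fixed prefix of $G$.

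Suppose that $R_{c,j}$ has a plan at this stage, and let $n=x_c$. Its last move was to $\gamma_n$, and this string is protected by the restraints. So $\gamma_n\preceq G$ and $F(n)=v_n$. Since $b(n,r)$ converges to $F(n)$, action (C) would eventually be taken, a contradiction. Hence $R_{c,j}$ has no plan. As (B) is never taken, no plan exists for the final $\beta$ and $\tau_c$.

Let $\chi=\chi_{\psi_c,\beta}$. For each $y$ and all large $r$ we have $b(y,r)=F(y)=\Gamma^{G[r]}(y)$. Thus $\chi$ is a clock, and $f=b_\chi$ belongs to $\mathcal U(b)$. The function $f$ extends $\tau_c$, and each of its further values $f(y)$ equals $\Gamma^\gamma(y)$ for some $\gamma\succeq\beta$.

Call $y$ *ambiguous* if $\Gamma^\gamma(y)$ takes at least two values as $\gamma$ ranges over the extensions of $\beta$. There are infinitely many ambiguous $y$. Otherwise, searching for a halting computation above $\beta$ would compute $F$ almost everywhere.

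If $y\ge x_c$ is ambiguous and $M_c(f[y])$ is defined, then one of the possible values at $y$ differs from this prediction. Together with the strings producing $f(x_c),\ldots,f(y-1)$, this gives a plan, which is impossible. Therefore $M_c(f[y])$ is undefined for infinitely many $y$. This proves Claim 2, and $\mathcal U(b)\notin BC$ follows. ∎

## 7 Conclusions

We extended the classes of approximations of [1,14] from r.e. sets to all $K$-recursive sets. When the guesses are initial segments on a recursive tree, and learnability is required for all approximations on that tree and all measures, the non-recursive sets fall into three groups. Branches of immune trees admit reliable learning. The remaining sets that no 1-generic set computes admit $EX$-learning but not reliable learning. For the sets computed by a 1-generic set, every tree admits a class containing a copy of $\mathcal R_{0,1}$.

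For freely chosen approximations the classification is incomplete. By Theorems 9 and 10, the nonzero degrees without an approximation that is learnable for all measures form a nonempty, proper part of the nonzero $K$-recursive degrees lying below 1-generic degrees. It would be interesting to characterize them. We also do not know whether every $K$-recursive degree lying below no 1-generic degree contains a branch of an immune tree.
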